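# A Short Convergence Proof of Quantile-based Random Sparse Kaczmarz for Corrupted, Noisy Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large linear systems often have a few grossly corrupted equations and small noise in all the others. Zhang, Wang and Zhang proposed a quantile-based randomized sparse Kaczmarz method for such systems and proved two convergence theorems for it. We obtain both theorems, for the inexact and the exact step, from one short argument that quotes no earlier convergence theorem or error bound. The argument also gives more: the admissible fraction of corruptions depends neither on the regularization parameter nor on the solution.

**Keywords.** Randomized Kaczmarz method, Linear convergence, Sparse solution, Quantile, Bregman distance

## 1 Introduction

Kaczmarz-type methods are widely used in tomography and compressed sensing, where the data can be damaged in two ways. Every measurement carries some noise, and a few may be wrong by arbitrary amounts. For a matrix $A\in\mathbb R^{m\times n}$ with rows $a_i$ and an unknown $\hat x$, this is modeled by
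$$b=\tilde b+b^c+r,\qquad \tilde b=A\hat x,\qquad \|b^c\|_0\le\beta m,$$
where $b^c$ is the corruption and $r$ is the noise.

The method of Kaczmarz [5] projects onto one equation at a time. Strohmer and Vershynin [12] proved linear convergence for randomly chosen equations, and Needell [8] allowed noise. Adding soft shrinkage to each step favors sparse solutions [7]. Schöpfer and Lorenz [9] proved that the resulting randomized sparse Kaczmarz method (RaSK) converges linearly. Their proof rests on an error bound for the Bregman distance, related to work of Lai and Yin [6].

To handle corruptions, Haddock, Needell, Rebrova and Swartworth [3] used only equations whose residual is below a quantile. Steinerberger [11] analyzed this rule for deterministic matrices, and Jarman and Needell [4] added noise. Further bounds for methods without shrinkage are given in [1, 2, 10]. In particular, Battaglia and Ma [1] obtained a noise term whose coefficient does not depend on $A$.

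Zhang, Wang and Zhang [13] combined shrinkage with the quantile rule in Quantile-RaSK. Their proof conditions on whether the sampled equation is corrupted. It applies the convergence theorems of [9] to the uncorrupted subsystem and uses Bregman projections and an auxiliary point for the remaining rows. It then maximizes over the number of accepted corruptions. The noisy case needs a second quantile lemma and a case distinction between noise and error. The recent momentum variant [14] also relies on the error bound of [9].

We replace this by two observations. First, up to one explicit term for the exact step, each step changes the Bregman distance by at most the amount that an ordinary Kaczmarz step changes half the squared error. So the average over accepted rows is a purely Euclidean quantity, and one estimate bounds it with or without noise. Second, for the fixed target $\hat x$, the Bregman distance is comparable to the squared error, coordinate by coordinate. This makes the error bound of [9] unnecessary. We use the comparison only after subtracting the loss on corrupted rows from the gain on the others, and so the regularization parameter drops out of the hypothesis.

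Several ingredients are borrowed. The split of the accepted rows and the count of large uncorrupted residuals come from [11]. The Euclidean one-step identity is that of [8], and it also underlies [2]. Lemma 2.1(b) is the standard descent lemma, and the bound on the exact step size is used in [9, 13]. Lemma 2.1(a) is close in spirit to a scalar shrinkage inequality in [6].

Section 2 collects the tools. Section 3 describes the method, states the theorems of [13] and the stronger result that implies them, and proves the two estimates needed. Section 4 concludes, and the Appendix assembles the proofs.

## 2 Preliminaries

Throughout, $\|a_i\|=1$, $\lambda\ge0$, $\hat x\ne0$ and $0\le\beta<q<1-\beta$. As in [13], $\beta m$ and $qm$ are integers.

### 2.1 Convex analysis tool

Let $f(x)=\lambda\|x\|_1+\frac12\|x\|^2$, and let $S_\lambda(z)_j=\max\{|z_j|-\lambda,0\}\operatorname{sign}(z_j)$. For $z\in\mathbb R^n$ put
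$$x=S_\lambda(z),\qquad w=z-x .$$
Then $w$ is the point of the cube $[-\lambda,\lambda]^n$ nearest to $z$, and $w_j=\lambda\operatorname{sign}(x_j)$ whenever $x_j\neq0$. Hence $z\in\partial f(x)$, and the conjugate function satisfies
$$f^*(z)=\langle z,x\rangle-f(x)=\tfrac12\|S_\lambda(z)\|^2,\qquad \nabla f^*=S_\lambda .$$

### 2.2 Bregman distance

With $x$ and $w$ as above, the Bregman distance to $\hat x$ is $D(z):=D_f^z(x,\hat x)=f(\hat x)-f(x)-\langle z,\hat x-x\rangle$. Writing $e=x-\hat x$, we have
$$D(z)=f^*(z)-\langle z,\hat x\rangle+f(\hat x)=\tfrac12\|e\|^2+\sum_j\big(\lambda|\hat x_j|-w_j\hat x_j\big).\tag{2.1}$$
Let $\mu=|\hat x|_{\min}=\min\{|\hat x_j|:\hat x_j\ne0\}$ and $\omega=\mu/(\mu+4\lambda)$.

**Lemma 2.1.** *For all $z,h\in\mathbb R^n$,*

(a) $\ \omega D(z)\le\frac12\|e\|^2\le D(z)$;

(b) $\ D(z+h)\le D(z)+\langle e,h\rangle+\frac12\|h\|^2$.

*Proof.* (a) The $j$-th summand in (2.1) lies in $[0,2\lambda|\hat x_j|]$, and it vanishes if $\hat x_j=0$ or $x_j\hat x_j>0$. Otherwise $|e_j|\ge|\hat x_j|\ge\mu$, so it is at most $2\lambda e_j^2/\mu$. Now sum over $j$.

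(b) The distance from $z+h$ to the cube is $\|S_\lambda(z+h)\|$, and it is at most $\|z+h-w\|=\|x+h\|$. Thus $f^*(z+h)\le f^*(z)+\langle x,h\rangle+\frac12\|h\|^2$. Insert this in (2.1). ∎

### 2.3 Two key constants

The matrix enters through its largest singular value $\sigma_{\max}$ and through
$$\sigma:=\min_{|I|=(q-\beta)m}\ \min_{\|v\|=1}\|A_Iv\|,$$
where $A_I$ consists of the rows indexed by $I$. The constant $\tilde\sigma_{q-\beta,\min}$ of [13] also minimizes over sets of columns. Deleting columns only restricts $v$ to a subspace, so $\tilde\sigma_{q-\beta,\min}=\sigma$.

**Remark 2.1.** Here the smallest singular value of $M$ means $\min_{\|v\|=1}\|Mv\|$, as specified in Section 2.2 of the revised version of [13]. If zero singular values were discarded, Theorem 3.1 below would be false. Take $A=I_m$, $q=\frac12$, $\beta=1/m$, $\hat x=(1,0,\dots,0)$ and $b=(1,1,0,\dots,0)$. All nonzero singular values of submatrices equal $1$, so the claimed rate would be positive for large even $m$. Yet the iteration never leaves $0$.

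### 2.4 Notations

We write $v_I$ for the restriction of a vector $v$ to $I$, and $\|A\|_{1,2}=(\sum_i\|a_i\|_1^2)^{1/2}$. Row $i$ is *corrupted* if $b^c_i\ne0$. Put
$$\varepsilon=b-\tilde b,\qquad\gamma=1-q-\beta,\qquad \theta=\sqrt{\beta/\gamma},\qquad \kappa=\theta+\theta^2 .$$

## 3 Quantile-RaSK method

### 3.1 The method

> **Algorithm: Quantile-RaSK** [13]. Start from $z_0=x_0=0$. For $k=0,1,\dots$:
>
> 1. Compute $\rho=Ax_k-b$. Let $Q$ be the mean of the $qm$-th and $(qm+1)$-th smallest of the $|\rho_i|$.
> 2. Sample $i$ uniformly from $B=\{i:|\rho_i|\le Q\}$.
> 3. Take $t=\rho_i$ (*inexact step*), or $t\in\arg\min_s\{f^*(z_k-sa_i)+sb_i\}$ (*exact step*).
> 4. Set $z_{k+1}=z_k-ta_i$ and $x_{k+1}=S_\lambda(z_{k+1})$.

Even with ties, $|B|\ge qm$, and at least $(1-q)m$ rows have $|\rho_i|\ge Q$. We write $D_k=D(z_k)$. To treat both steps together, let
$$\Delta=0\ \text{ for the inexact step},\qquad \Delta=\frac{2\lambda}{qm}\|b-\tilde b\|\,\|A\|_{1,2}\ \text{ for the exact step}.$$

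### 3.2 Quantile-RaSK method for corrupted linear system

With $\alpha=\mu/(\mu+2\lambda)$, both rates in [13] have the form
$$c(K)=\frac1{qm}\left(\frac{\alpha(q-\beta)}{2q}\,\sigma^2-K\sigma_{\max}^2\right),$$
and in both theorems the hypothesis says that the rate is nonnegative.

**Theorem 3.1** (Corrupted case; [13, Theorem 3.1]). *Let $r=0$ and $K_1=2\theta+\theta^2$. If $c(K_1)\ge0$, then*
$$\mathbb E D_{k+1}\le(1-c(K_1))\,\mathbb E D_k+\Delta .$$

### 3.3 Quantile-RaSK method for corrupted, noisy linear system

Put $p=(1-\beta)/\gamma$, $\ell=\sigma_{\max}\sqrt{n/m}$ and $\tau=\sqrt{1-\beta}/\ell$.

**Theorem 3.2** (Corrupted, noisy case; [13, Theorem 3.2]). *Let*
$$K_2=2\theta\sqrt p\,(1+\tau)+\theta^2p\,(1+2\tau),\qquad E=\frac12+\frac1q\Big(\sqrt\beta\,p\,\ell+\beta p^2\ell+\tfrac12\beta p^2\Big).$$
*If $c(K_2)\ge0$, then*
$$\mathbb E D_{k+1}\le(1-c(K_2))\,\mathbb E D_k+E\|r\|_\infty^2+\Delta .$$

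**Remark 3.1.** For the exact step, [13] has a further nonnegative term proportional to $\|r\|_\infty\|A\|_{1,2}$, which we do not need. Some displays in the June 2022 text of [13] appear to be misprinted. For example, $\alpha$ is inverted in the first rate, which would let that rate exceed $1$. We read $\alpha$ as in the revised version, and we take the hypothesis and constants of Theorem 3.2 from its proof. Theorems 1 and 2 of the revised version have the same rates, and their noise constant is at least $E$, so they follow as well.

Both theorems are consequences of the following one.

**Theorem 3.3.** *If $\sigma^2\ge2\kappa\sigma_{\max}^2$, then*
$$\mathbb E D_{k+1}\le(1-c_0)\,\mathbb E D_k+E_0\|r\|_\infty^2+\Delta,$$
*where*
$$c_0=\omega\,\frac{\sigma^2-2\kappa\sigma_{\max}^2}{qm},\qquad E_0=\frac12+\frac{\gamma\kappa}{q}.$$

The proofs of all three theorems are completed in the Appendix.

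**Remark 3.2.** The hypothesis of Theorem 3.1 forces $\theta\le\alpha/4$, that is, $\beta\le\gamma\alpha^2/16$. It thus tolerates fewer corruptions as $\lambda/\mu$ grows. The hypothesis of Theorem 3.3 involves neither $\lambda$ nor $\hat x$.

### 3.4 The convergence proof of Quantile-RaSK method

Fix $k$, and write $e=x_k-\hat x$ and $u=Ae$, so that $\rho=u-\varepsilon$. The first estimate concerns a single row.

**Lemma 3.1.** *An inexact step with row $i$ satisfies*
$$D_{k+1}\le D_k+\tfrac12(\varepsilon_i^2-u_i^2).$$
*An exact step satisfies the same bound with $2\lambda\|a_i\|_1|\varepsilon_i|$ added on the right.*

*Proof.* Lemma 2.1(b) with $h=-\rho_ia_i$ gives
$$D(z_k-\rho_ia_i)-D_k\le\tfrac12\rho_i^2-\rho_iu_i=\tfrac12(\varepsilon_i^2-u_i^2),$$
which is the first claim. By (2.1), the exact step $t$ minimizes $s\mapsto D(z_k-sa_i)+s\varepsilon_i$. Comparing with $s=\rho_i$ yields
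$$D_{k+1}\le D(z_k-\rho_ia_i)+(\rho_i-t)\varepsilon_i .$$
The first-order condition for $t$ is $\langle a_i,x_{k+1}\rangle=b_i$. So, with $w_k=z_k-x_k$,
$$t=\langle a_i,z_k-z_{k+1}\rangle=\rho_i+\langle a_i,w_k-w_{k+1}\rangle .$$
Since $w_k,w_{k+1}\in[-\lambda,\lambda]^n$, we get $|\rho_i-t|\le2\lambda\|a_i\|_1$. ∎

The second estimate averages over the accepted rows. It involves neither $f$ nor the type of step.

**Lemma 3.2.** *We have*
$$\frac1{|B|}\sum_{i\in B}(\varepsilon_i^2-u_i^2)\le-\frac{\sigma^2-2\kappa\sigma_{\max}^2}{qm}\|e\|^2+2E_0\|r\|_\infty^2 .$$

*Proof.* Let $S$ be the set of corrupted rows in $B$, and let $G=B\setminus S$. At least $(1-q)m$ rows have $|\rho_i|\ge Q$, so we can choose a set $T$ of $\gamma m$ uncorrupted such rows. Then
$$\|\rho_S\|^2\le\beta mQ^2\le\theta^2\|\rho_T\|^2,\qquad \|\rho_T\|^2=\|u_T-r_T\|^2\le2\|u_T\|^2+2\gamma m\|r\|_\infty^2 .$$
Since $S$ and $T$ are disjoint, $\|u_S\|^2+\|u_T\|^2\le\sigma_{\max}^2\|e\|^2$. Therefore
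$$\begin{aligned}
\sum_{i\in S}(\varepsilon_i^2-u_i^2)&=\|\rho_S\|^2-2\langle\rho_S,u_S\rangle
\le\theta^2\|\rho_T\|^2+2\theta\|\rho_T\|\|u_S\|\\
&\le\kappa\big(\|\rho_T\|^2+\|u_S\|^2\big)
\le2\kappa\big(\sigma_{\max}^2\|e\|^2+\gamma m\|r\|_\infty^2\big).
\end{aligned}\tag{3.1}$$

Next, $|G|\ge|B|-\beta m\ge(1-\beta/q)|B|$. Let $I$ consist of the $(q-\beta)m$ rows of $G$ with the smallest $|u_i|$. Then $\|u_G\|^2\ge\frac{|G|}{|I|}\|u_I\|^2\ge\frac{|B|}{qm}\sigma^2\|e\|^2$. As $\varepsilon_G=r_G$, this gives
$$\sum_{i\in G}(\varepsilon_i^2-u_i^2)\le|B|\Big(\|r\|_\infty^2-\frac{\sigma^2}{qm}\|e\|^2\Big).\tag{3.2}$$
Add (3.1) and (3.2), and divide by $|B|\ge qm$. ∎

**Remark 3.3.** If $r=0$, then $\rho_T=u_T$, so $2\kappa$ can be replaced by $\kappa$ in Lemma 3.2 and Theorem 3.3. For $\lambda=0$ this contains the main theorem of [11], with $\theta+\theta^2$ in place of $2\theta+\theta^2$ and without the factor $(q-\beta)/q$.

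## 4 Conclusion

The convergence of Quantile-RaSK follows from a coordinatewise comparison of distances, a one-step inequality and one average over the accepted rows. The same argument covers noisy and noiseless data and both step sizes, under a condition on $A$, $q$ and $\beta$ alone. For the exact step, the term $\Delta$ of [13] remains, and we make no claim that it is necessary.

## Appendix

*Proof (of Theorem 3.3).* Condition on $z_k$ and average Lemma 3.1 over $i\in B$. By Cauchy–Schwarz and $|B|\ge qm$, the extra term of the exact step averages to at most $\Delta$. Lemma 3.2 then gives
$$\mathbb E[D_{k+1}\mid z_k]\le D_k-\frac{\sigma^2-2\kappa\sigma_{\max}^2}{qm}\cdot\frac12\|e\|^2+E_0\|r\|_\infty^2+\Delta .$$
The first fraction is nonnegative by hypothesis, and $\frac12\|e\|^2\ge\omega D_k$ by Lemma 2.1(a). Taking expectations finishes the proof. ∎

*Proof (of Theorems 3.1 and 3.2).* Let $K$ be $K_1$ or $K_2$. Since $p\ge1$, we have $K\ge\kappa$. Together with $\alpha\le1$, this gives
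$$0\le qm\,c(K)\le\frac\alpha2\,\sigma^2-\kappa\sigma_{\max}^2\le\frac\alpha2\big(\sigma^2-2\kappa\sigma_{\max}^2\big).$$
So Theorem 3.3 applies, and $c(K)\le c_0$ because $\alpha/2=\mu/(2\mu+4\lambda)\le\omega$. Finally, $\ell\ge1$ because $m=\|A\|_F^2\le n\sigma_{\max}^2$. Hence
$$\gamma\kappa=\sqrt{\beta\gamma}+\beta\le\sqrt\beta\,p\,\ell+\beta p^2\ell,$$
so $E_0\le E$. Since $D_k\ge0$, both theorems follow. ∎
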